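# Solving a single-crossing series of global optimization problems on grids with a linear number of trials

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a series of $q$ multiextremal problems in $N$ variables, indexed by a uniform grid of parameters in $R^d$, $d\le N$. The only link assumed between the problems is a single-crossing condition, imposed when the increments of the parameter and of the argument form an angle of at most a known $\alpha>0$. A randomized parallel algorithm finds the exact minima of all the problems over a uniform grid of $n$ points with $O(n+q^{N/d})$ expected trials and operations; the constant depends on $N$ and $\alpha$. For $d=N$ this replaces the cost $nq$ by the optimal $O(n+q)$ and extends linear-time search in totally monotone matrices to vector indices. For Lipschitz objectives and a budget $K$ of order at least $q^{N/d}$, all optimal values converge at the rate $K^{-1/N}$ of a single problem. For $d=N$ and a quantitative crossing condition, we also find the optimal rate of convergence in the argument, outside a small fixed share of the problems.

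**Keywords** global optimization · series of problems · single crossing · matrix searching · uniform convergence · parallel computing

## 1 Introduction

The subject of this paper is the series of global optimization problems

$$V(\lambda)=\min\{\varphi(\lambda,y):y\in D\},\qquad \lambda\in\Lambda,\qquad D=[0,1]^N. \tag{1}$$

Here $\Lambda\subset[0,1]^d$ consists of $q$ parameters, and $d\le N$. The objective is a black box defined on $G\times D$, where $\Lambda\subset G\subset[0,1]^d$. A *trial* is the computation of one value $\varphi(\lambda,y)$. Such a series appears, for instance, in dimension reduction, where $\lambda$ is the block of fixed variables.

Barkalov and Strongin [1] proposed to solve a series simultaneously, so that all problems advance at the same pace and all processors remain busy. Their method develops the global search algorithm of [2]. In their experiments, simultaneous and separate solving require almost the same number of trials. For unrelated problems no saving is possible in the worst case. One Lipschitz problem needs on the order of $\varepsilon^{-N}$ trials for accuracy $\varepsilon$ (see [3]), and a narrow well can be hidden in any of the $q$ objectives.

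We show that a weak link between the problems is enough to remove the factor $q$. Regard $R^d$ as the span of the first $d$ coordinate vectors of $R^N$, and fix $\alpha\in(0,\pi/2)$. The *crossing condition* requires that, whenever $\lambda\ne\lambda'$, $y\ne y'$ and $\angle(\lambda-\lambda',y-y')\le\alpha$,

$$\varphi(\lambda',y)\le\varphi(\lambda',y')\ \Longrightarrow\ \varphi(\lambda,y)\le\varphi(\lambda,y'). \tag{2}$$

The angle may be arbitrarily small, but it must be known. The condition does not restrict an individual objective. For example, it holds for $f(y)-\langle\lambda,y\rangle$ with every function $f$. Further examples are given in Section 5.

For $d=N=1$, condition (2) is the single-crossing property of [4]. The table of values on $q$ parameters and $n$ points is then totally monotone, and the SMAWK algorithm [5] finds all its row minima at cost $O(n+q)$; see [6] for a parallel version. The extensions [7,8] keep either the parameter or the argument scalar. When both are vectors, the fast transforms of [9,10] require the interaction to split into a sum over coordinates. Multiscale pruning for more general costs is used in optimal transport [11]. We know of no published linear or near-linear bound for vector indices under a purely ordinal condition such as (2).

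The aim of this work is a method that provides, under (2):

- the exact grid minima of all the problems at the cost of one problem, up to a constant factor, when the parameter grid is no finer than the search grid;
- a full load on the processors, except in logarithmically many iterations;
- convergence at the optimal rate throughout the series.

Three earlier ideas are used. Discarding a part of the table after one comparison comes from [5]. Grouping by the sum $\lambda+y$ is a discrete form of Minty's change of variables [12], which was applied to nondegenerate transport costs in [13]. Computing on a random sample and then checking the result in bulk follows the pattern of [14].

Section 2 describes a deterministic algorithm that loses a logarithmic factor. Section 3 removes this factor and contains the main result, Theorem 2. Section 4 treats convergence in the continuous problems. Section 5 gives examples and shows the role of the assumptions. Section 6 summarizes the results.

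## 2 Tournament search algorithm

First replace $D$ in (1) by a finite set $Y\subset D$. For every $\lambda\in\Lambda$ we seek a minimizer over $Y$ and its value. Condition (2) is needed only on $G\times Y$.

The *cost* of an algorithm is the number of trials plus the number of operations. Arithmetic, rounding, comparison, array access and drawing a random index count as single operations. The letter $C$ denotes constants that depend only on $N$ and $\alpha$, unless stated otherwise. The norm $\|\cdot\|$ is Euclidean.

Let $s=2^J$. A *cell of height* $i$, $0\le i\le J$, is a dyadic cube $h(a+[0,1)^k)$ of side $h=2^i/s$ in $[0,1]^k$, where $k=d$ or $k=N$. The integer vector $a$ is its *index*. Faces on the boundary of the unit cube are included, so the cells of one height partition the cube. A cell is *nonempty* if it meets $\Lambda$ or $Y$, respectively. In each nonempty parameter cell we fix a *representative* from $\Lambda$.

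We make two assumptions.

- **(A1)** A cell of height $0$ contains at most $\nu$ points of $\Lambda$ or at most $g$ points of $Y$, respectively.
- **(A2)** For any two points of $\Lambda$, one can find in $O(1)$ operations a point of $G$ within $1/s$ of their midpoint in every coordinate.

Assumption (A2) holds when $G$ is convex. Both assumptions also hold when $G=\Lambda$ and $Y$ are uniform grids spanning their cubes, with $q=s_0^d$ and $n=m^N$ points, $s_0,m\ge2$. In this case take for $s$ the largest power of two not exceeding $s_0$. Then $\nu\le3^d$, $g\le(m/s+1)^N$, and

$$\nu gs^N\le C\,(n+q^{N/d}). \tag{3}$$

We can split $\Lambda$ into $\nu$ sets and $Y$ into $g$ sets, each with at most one point per cell of height $0$. The resulting $\nu g$ instances can be solved concurrently and their answers compared. **We therefore take $\nu=g=1$ in the algorithms and proofs of Sections 2 and 3.** A cell of height $i$ then contains at most $2^{iN}$ points of $Y$. The cell trees, with the points of each cell stored consecutively, are built in $O(s^N)$ operations.

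Number the points of $Y$. Write $y\prec_\lambda y'$ if $\varphi(\lambda,y)<\varphi(\lambda,y')$, or if the values are equal and $y$ has the smaller number. The word "best" always refers to this order. Condition (2) gives

$$\angle(\lambda-\lambda',y-y')\le\alpha,\quad y\prec_{\lambda'}y'\quad\Longrightarrow\quad y\prec_\lambda y'. \tag{4}$$

For a tie at $\lambda'$ this is immediate. A strict inequality at $\lambda'$ stays strict at $\lambda$, as one sees by applying (2) with both pairs interchanged.

Put $R=\lceil4\sqrt N/\sin(\alpha/2)\rceil$. Then

$$\|w\|\ge R,\quad\|e\|_\infty\le4\quad\Longrightarrow\quad\angle(w+e,w)\le\alpha/2. \tag{5}$$

A *pair* $(P,Q)$ consists of a nonempty parameter cell and a nonempty search cell of the same height. If their indices are $a\in Z^d$ and $b\in Z^N$, the *class* of the pair is $(a+b,\ a\bmod R)$.

**Lemma 1 (comparison of two pairs)**

*Let $(P,Q)$ and $(\bar P,\bar Q)$ be different pairs of one height and one class. Let $\mu\in G$ be given by (A2) for the representatives of $P$ and $\bar P$. If $y\in Q\cap Y$, $\bar y\in\bar Q\cap Y$ and $y\prec_\mu\bar y$, then $y\prec_\lambda\bar y$ for all $\lambda\in\bar P\cap\Lambda$.*

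*Proof.* The vector $w=\bar a-a=b-\bar b$ is nonzero and its coordinates are multiples of $R$. Hence $\|w\|\ge R$. The side $h$ of the cells is at least $1/s$, so

$$\lambda-\mu=\tfrac h2(w+e),\qquad y-\bar y=h(w+e'),\qquad\|e\|_\infty\le4,\quad\|e'\|_\infty\le1.$$

By (5) these vectors form an angle of at most $\alpha$, and (4) applies. ∎

A *duel* between two such pairs evaluates all points of $(Q\cup\bar Q)\cap Y$ at $\mu$. The pair that contains the best point wins, and the other pair is deleted.

The algorithm starts with the single pair of height $J$. For $i=J-1,\dots,0$ it applies the following rules.

1. Replace every remaining pair by all pairs of height $i$ contained in it.
2. Distribute these pairs into classes, using an array indexed by the classes.
3. Within each class, hold rounds of duels between disjoint couples until one pair remains.

Each remaining pair of height $0$ contains one point of $\Lambda\times Y$. The algorithm evaluates these points and returns the best result for each $\lambda$.

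There are at most $(2R)^d(s/2^i)^N$ classes of height $i$, and Rule 1 replaces a pair by at most $2^{d+N}$ pairs. Thus, however the duels are decided,

$$\text{the number of duels of height } i\text{ is at most }(4R)^ds^N2^{-iN}. \tag{6}$$

Before Rule 3, a class contains at most $(4R)^d$ pairs. Indeed, a given sum $a+b$ leaves at most $2^d$ possible sums for the parent pair, and hence at most $(2R)^d$ parents. Each parent has at most $2^d$ children with that sum. Consequently the trials fall into $C(J+1)$ *batches*, each of which is known completely before it starts.

**Theorem 1 (deterministic solution of the series)**

*Under (2), (A1) and (A2), the algorithm solves all problems exactly over $Y$ with at most $2(4R)^d\,\nu gs^N\log_2(2s)$ trials.*

*Proof.* By Lemma 1, a pair containing $\lambda$ and its best point cannot lose a duel. Such a pair therefore remains at every height. A duel of height $i$ takes at most $2\cdot2^{iN}$ trials, and the last step takes at most $(2R)^ds^N$ trials. Summation with (6) gives the bound. ∎

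## 3 An algorithm for solving the series at linear cost

The logarithm in Theorem 1 arises because the points are scanned anew at every height. We shall decide the duels on small samples and correct all wrong decisions afterwards. The correction involves two kinds of *tasks*.

1. A *request* $(\mu,Q)$, where $\mu\in G$ and $Q$ is a nonempty search cell, asks for the best point of $Q\cap Y$ at $\mu$ and for its value.
2. A *claim* $(P,y)$ enters the point $y$ as a candidate for all parameters in the cell $P$. To execute a list of claims is to find the best entered candidate for every parameter.

The height and volume of a task are those of its cell. A task of height $i$ can be executed directly at cost $O(2^{iN})$. It can also be split into the corresponding tasks on subcells. We show that a list of tasks known in advance can be executed much faster than one task at a time.

Fix a finite set $W=-W\subset Z^d$ of vectors of length at least $R$ such that every nonzero vector of $R^d$ is within the angle $\alpha/2$ of some $w\in W$. In an array of $k^N$ equal cubes, a *$w$-line* is a maximal set of cubes whose indices differ by integer multiples of $w$. Every line has a first index $b$, for which $b-w$ lies outside the array. Therefore

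$$\text{the number of }w\text{-lines is at most }\|w\|_1k^{N-1}. \tag{7}$$

We also need a sampling estimate. Draw $\sigma$ elements independently and uniformly from an ordered set of $k$ elements. The expected number of elements that precede all the drawn ones is

$$\sum_{j=1}^k(1-j/k)^\sigma\le\frac{k}{\sigma+1}. \tag{8}$$

**Lemma 2 (compression of a group of tasks)**

*Let $i\ge4$ be a power of two and $r_i=\lceil2^{i/32}\rceil$. Suppose that at most $r_i$ tasks of one kind share a cell of height $i$. In the case of claims, let $d=N$. These tasks can be reduced to one list of tasks of the same kind on the subcells of height $i/2$, with at most $C_1i$ tasks per subcell, where $C_1=C_1(N,\alpha)$. Forming the list and using its answers has expected cost at most $C\,2^{iN-i/16}$.*

*Proof.* Put $r=r_i$ and $\ell=2^{i/4}$. Then $r\le\ell$ and $r^2\ell^{-1/2}\le4\cdot2^{-i/16}$. It suffices to bound the expected cost by

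$$Cr^2\ell^{4N-1/2}. \tag{9}$$

Call the subcells of height $i/2$ *parts*. There are $\ell^{2N}$ parts, and each holds at most $\ell^{2N}$ points. Empty cells are ignored throughout.

*Requests.* Let the requests be $(\mu,Q)$, $\mu\in M$, with $|M|\le r$. Divide $Q$ into $\ell^N$ equal cubes, called *blocks*. Each block consists of $\ell^N$ parts.

(a) In every block $B$, draw $\sigma=\lceil\sqrt\ell\,\rceil$ nonempty parts independently and uniformly. Evaluate all their points at all $\mu\in M$, and let $t(\mu,B)$ be the best of these points at $\mu$. This takes at most $r\sigma\ell^{3N}\le2r\ell^{4N-1/2}$ trials.

(b) Call $B$ *exceptional* if, for some $\mu\in M$ and $w\in W$, the point $t(\mu,B)$ is the best at $\mu$ among the points $t(\mu,B')$ with $B'$ on the $w$-line of $B$. By (7) there are at most $Cr\ell^{N-1}$ exceptional blocks. Evaluate all their points at all $\mu\in M$. This takes at most $Cr^2\ell^{4N-1}$ trials.

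(c) Let $B$ be a block with index $b$ that is not exceptional. Denote by $W_B(\mu)$ the set of those $w\in W$ for which some block $B'$ with index $b+\tau w$, where $\tau\ge1$ is an integer, satisfies $t(\mu,B')\prec_\mu t(\mu,B)$. For every $w\in W$, this set contains $w$ or $-w$.

Say that $\mu$ *covers* $\mu'$ if $\mu'=\mu$, or if $\mu'-\mu$ is within the angle $\alpha/2$ of some $w\in W_B(\mu)$. We claim that

$$\mu\text{ covers }\mu',\quad y\in B\cap Y,\quad t(\mu,B)\prec_\mu y\quad\Longrightarrow\quad y\text{ is not the best point of }Q\text{ at }\mu'. \tag{10}$$

This is clear for $\mu'=\mu$. Otherwise take $w$ and $B'$ from the definitions. Then $t(\mu,B')\prec_\mu y$. By (5), the vector $t(\mu,B')-y$ is within the angle $\alpha/2$ of $w$. Hence (4) gives $t(\mu,B')\prec_{\mu'}y$, which proves (10).

Partition $M$ according to the set $W_B(\mu)$ into at most $2^{|W|}$ types. Of any two parameters $\mu,\mu'$ of one type, one covers the other. To see this, choose $w\in W$ within the angle $\alpha/2$ of $\mu'-\mu$. If $w\in W_B(\mu)$, then $\mu$ covers $\mu'$. If not, then $-w\in W_B(\mu)=W_B(\mu')$, and $\mu'$ covers $\mu$.

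By counting couples, every nonempty set of parameters of one type has an element that covers at least half of that set. Select such an element, remove the parameters it covers, and repeat. This yields a set $M_B\subset M$ that covers all of $M$, with

$$|M_B|\le2^{|W|}(1+\log_2r)\le C_1i.$$

(d) For every block $B$ that is not exceptional, issue the requests $(\mu,Q')$ for all $\mu\in M_B$ and all parts $Q'\subset B$. This is the new list.

When the answers arrive, keep a part if, for some $\mu\in M_B$, its best point at $\mu$ equals or precedes $t(\mu,B)$. Evaluate all points of the kept parts at all parameters of $M$. By (10), the best point of $Q$ at any $\mu'\in M$ lies in a kept part or in an exceptional block. The original requests are therefore answered.

The set $M_B$ depends on the sample, so we bound the number of kept parts by summing over all $\mu\in M$. For fixed $\mu$, order the parts of $B$ by their best points and apply (8). The expected number of kept parts of $B$ is then at most

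$$r\left(1+\frac{\ell^N}{\sigma+1}\right)\le2r\ell^{N-1/2}.$$

Evaluating them in all blocks takes at most $2r^2\ell^{4N-1/2}$ expected trials. The remaining operations in (a)–(d) number at most $Cr^2\ell^{2N}$. This proves (9) for requests.

*Claims.* Evaluate the claimed points at the representative of every part. For each two distinct claimed points $y,y'$, choose $w\in W$ within the angle $\alpha/2$ of $y-y'$. This is possible because $d=N$. Order every $w$-line of parts in the direction $w$. On a given part:

- exclude $y'$ if $y$ precedes $y'$ at the representative of an earlier part of the line;
- exclude $y$ if $y'$ precedes $y$ at the representative of a later part of the line.

By (4) and (5), an excluded point is worse than the other point at every parameter of that part.

On one line, these rules can fail to exclude either point on at most two parts. If there were three such parts, the first would force $y\prec y'$ at the representative of the middle one, and the last would force $y'\prec y$ there.

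By (7), at most $Cr^2\ell^{2N-2}$ parts retain two or more points. Execute the claims on these parts directly, at cost $Cr^3\ell^{4N-2}\le Cr^2\ell^{4N-1}$. Every other part passes at most one claim to the new list. The initial trials, and two passes along the lines for each couple of points, cost $Cr^2\ell^{2N}$. Thus (9) holds again. ∎

**Lemma 3 (execution of a list of tasks)**

*Consider a list of requests, or a list of claims with $d=N$. Let $v_i$ be the sum of the volumes of its tasks of height $i$. The list can be executed in $C\log_2(J+2)$ batches at expected cost at most*

$$Cs^N\Big(1+\sum_iv_i2^{-i/64}\Big). \tag{11}$$

*Proof.* Choose a power of two $i_0\ge4$, depending only on $N$ and $\alpha$, such that $C_1i/r_{i/2}\le1/2$ for all powers of two $i>i_0$.

Execute the tasks of height below $i_0$ directly. Split every other task, of height $j$, into tasks whose height is the largest power of two not exceeding $j$. The splitting costs at most $Cs^N\sum_jv_j2^{-j/2}$. Both steps fit within (11). The total volume now at a height $i=i_0,2i_0,\dots$ is at most

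$$u_i=\sum_{i\le j<2i}v_j.$$

Process the heights $i>i_0$ in decreasing order. Divide the tasks on each cell into groups of $r_i$, with at most one incomplete group, and apply Lemma 2 to every group. At height $i_0$, execute all tasks directly. For requests, pass the answers back in the reverse order. Each height needs a bounded number of batches.

Let $U_i$ be the total volume of the tasks processed at height $i$, and put $Z_i=1+U_i/r_i$. The cells of the groups have total volume at most $Z_i$. Lemma 2 gives $U_{i/2}\le u_{i/2}+C_1iZ_i$, and hence

$$Z_{i/2}\le1+\frac{u_{i/2}}{r_{i/2}}+\frac{Z_i}2.$$

By induction, for every outcome of the sampling,

$$Z_i\le2+\sum_{k\ge i}\frac{u_k}{r_k}\le Z:=2+\sum_jv_j2^{-j/64},$$

where $k$ runs over the powers of two. The expected cost at a height $i>i_0$ is at most $Cs^NZ\,2^{-i/16}$, which is summable in $i$. The cost at height $i_0$ is at most $Cs^NU_{i_0}\le Cs^Nr_{i_0}Z$. Together these bounds give (11). ∎

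The modified algorithm consists of three steps.

1. **Sampled duels.** Run Rules 1–3 of Section 2 with the following change. If a duel of height $i$ involves $k$ points, draw $\lceil k/(i+1)^2\rceil$ of them independently and uniformly, and evaluate only these at $\mu$. The pair containing the best drawn point $z$ wins. A point $\bar y$ of the losing pair $(\bar P,\bar Q)$ is a *violator* of this duel if $\bar y\prec_\mu z$.

2. **Finding the violators.** For each duel of height $i$, form the requests $(\mu,Q')$ for all nonempty cells $Q'\subset\bar Q$ of height $\lfloor i/2\rfloor$. Execute the requests of all duels together by Lemma 3. Whenever the best point of $Q'$ precedes $z$, scan $Q'$ at $\mu$ and list its violators.

3. **Correction.** Form the claim $(\bar P,\bar y)$ for every duel and each of its violators. Form also the claim $(P,y)$ for every remaining pair $(P,Q)$ of height $0$, where $Q\cap Y=\{y\}$. Execute the claims directly if $d<N$, and by Lemma 3 if $d=N$.

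**Theorem 2 (on solving the series at linear cost)**

*Let (2), (A1) and (A2) hold. The modified algorithm always returns an exact minimizer over $Y$, with its value, for every $\lambda\in\Lambda$. Its expected cost is at most $C\nu gs^N$, and its trials form at most $C\log_2(2s)$ batches.*

*In particular, for uniform grids of $q$ parameters and $n$ points, the expected cost is $O(n+q^{N/d})$. This is $O(n+q)$ if $d=N$, and $O(n)$ if $q\le n^{d/N}$. In both cases the order is optimal among algorithms that are always correct.*

*Proof.* Fix $\lambda\in\Lambda$, let $y^*$ be its best point, and follow the pairs that contain $(\lambda,y^*)$. If none of them loses a duel, Step 3 enters $y^*$ for $\lambda$. If one of them loses, then $y^*$ is a violator of that duel, since otherwise Lemma 1 would give $z\prec_\lambda y^*$. So $y^*$ is entered in this case too, and the answer is correct.

By (6), the cost of Step 1 is at most

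$$C\sum_is^N2^{-iN}\left(1+\frac{2^{iN+1}}{(i+1)^2}\right)\le Cs^N.$$

By (8), conditionally on all earlier draws, a duel of height $i$ has at most $(i+1)^2$ violators in expectation. The total number $X_i$ of violators in duels of height $i$ therefore satisfies

$$\mathbb E X_i\le C(i+1)^2s^N2^{-iN}. \tag{12}$$

In Step 2, the requests of height $j$ come from the duels of heights $2j$ and $2j+1$. By (6) their total volume is at most $2(4R)^d$. Lemma 3 answers all requests at expected cost $Cs^N$. Forming the requests and reading the answers costs $Cs^N\sum_i2^{-\lfloor i/2\rfloor N}\le Cs^N$. Every scanned cell contains a violator, so by (12) the scans have expected cost at most

$$C\sum_i2^{iN/2}\,\mathbb E X_i\le Cs^N.$$

In Step 3, the remaining pairs give at most $Cs^N$ claims of height $0$. If $d<N$, the other claims have expected cost at most

$$C\sum_i2^{id}\,\mathbb E X_i\le Cs^N\sum_i(i+1)^22^{-i}\le Cs^N.$$

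If $d=N$, then (12) gives $\mathbb Ev_i\le C(i+1)^2$. Since (11) is linear in the $v_i$, the expected cost is again at most $Cs^N$.

The number of batches follows from Section 2 and Lemma 3. The bound for grids follows from (3).

Finally, $f(y)+u(\lambda)-\langle\lambda,y\rangle$ satisfies (2) for arbitrary functions $f$ and $u$. An untried point could have an arbitrarily small value of $f$. An untried parameter could have any value of $u$. At least $\max\{n,q\}$ trials are therefore necessary. ∎

*Remark 1.* On $p$ processors, a run with $K$ trials takes at most $K/p+C\log_2(2s)$ iterations of at most $p$ trials each. Processors can be idle only in the last iteration of a batch.

*Remark 2.* Values are compared only at a common parameter. The algorithm is thus unchanged if each objective undergoes its own strictly increasing transformation. No normalization of the objectives is needed.

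## 4 Conditions and rate of uniform convergence

We return to the continuous problems (1). Their optimal values are handled directly by Theorem 2.

**Theorem 3 (on uniform convergence of the values)**

*Let $\Lambda$ be a uniform grid of $q$ parameters, and let (2) hold on $\Lambda\times D$. Let each $\varphi(\lambda,\cdot)$ be Lipschitz with its own unknown constant $L_\lambda$. For every $K\ge Cq^{N/d}$, one can find, with at most $K$ expected trials in total, points $\hat y(\lambda)$ such that*

$$\varphi(\lambda,\hat y(\lambda))-V(\lambda)\le CL_\lambda K^{-1/N}\qquad\text{for all }\lambda\in\Lambda.$$

*Proof.* By Theorem 2, the budget permits a search grid with $m\ge K^{1/N}/C$ points per side. Every point of $D$ is within $C/m$ of this grid. ∎

*Remark 3.* The order $K^{-1/N}$ is optimal even for one problem [3]. For $q$ unrelated problems, the best worst-case order is $(K/q)^{-1/N}$.

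In [1], accuracy is measured by the distance to the global minimizer. We consider this criterion for the whole continuum of problems, with $d=N$ and $G=[0,1]^N$. We strengthen (2) to

$$\varphi(\lambda,y)-\varphi(\lambda,y')-\varphi(\lambda',y)+\varphi(\lambda',y')\le-\kappa\|\lambda-\lambda'\|\,\|y-y'\| \tag{13}$$

whenever $\angle(\lambda-\lambda',y-y')\le\alpha$, where $\kappa>0$.

Let $F_1$ be the class of families that satisfy (13) and are $L$-Lipschitz in $y$. Let $F_2$ be the class of families that satisfy (13) and have an $L$-Lipschitz gradient in $y$. For an estimate $\hat y(\cdot)$, let $e(\lambda)$ be the largest distance from $\hat y(\lambda)$ to a global minimizer of $\varphi(\lambda,\cdot)$. Lebesgue measure is denoted by $\mathrm{mes}$.

**Theorem 4 (on convergence in the argument)**

*Let $d=N$ and $\beta\in\{1,2\}$. In this theorem $C$ may also depend on $L/\kappa$.*

1. *For $K\ge C$, there is an algorithm with at most $K$ expected trials, using neither $L$ nor $\kappa$, such that for every family in $F_\beta$ and every $\delta>0$*
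$$\mathrm{mes}\{\lambda:e(\lambda)\ge\delta\}\le\frac{CK^{-\beta/(2N)}}{\delta}. \tag{14}$$
*In particular, the average of $e(\lambda)$ is at most $CK^{-\beta/(2N)}\log K$.*

2. *There are positive constants $c$ and $L_0$, depending only on $N$, with the following property. Let $\kappa\le\cos\alpha$ and $L\ge L_0$. For every randomized algorithm with at most $K\ge1$ expected trials on $F_\beta$, some family in $F_\beta$ satisfies*
$$\mathbb E\,\mathrm{mes}\{\lambda:e(\lambda)\ge cK^{-\beta/(2N)}\}\ge c.$$

*Proof.* 1. Put $h=1/s$ and $m=s^{2/\beta}$. Let $\Lambda$ consist of the lower corners of the cells of side $h$, and let $Y=\{0,1/m,\dots,1\}^N$. Theorem 2 solves this series with at most $Cs^{2N/\beta}$ expected trials. Take the largest power of two $s$ that the budget allows, so that $h\le CK^{-\beta/(2N)}$. On each parameter cell, let $\hat y$ be the point found for its corner.

The minimum over $Y$ exceeds $V(\lambda)$ by at most $LNh^2$. For $\beta=1$ this is immediate. For $\beta=2$, write a minimizer as a convex combination of the vertices of a grid cube containing it, and average the Taylor upper bounds at these vertices; the linear terms cancel. Thus the set

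$$\Gamma=\{(\lambda,y):\varphi(\lambda,y)\le V(\lambda)+LNh^2\}$$

contains all exact solutions and all solutions computed at the corners.

If $(\lambda,y')$ and $(\lambda',y)$ lie in $\Gamma$, the left side of (13) is at least $-2LNh^2$. For such points, with $A=2LN/\kappa$,

$$\angle(\lambda-\lambda',y-y')\le\alpha\quad\Longrightarrow\quad\|\lambda-\lambda'\|\,\|y-y'\|\le Ah^2. \tag{15}$$

First we show that, for dyadic $H\in[h,1]$, at most $CH^{-N}$ products $P\times Q$ of cells of side $H$ meet $\Gamma$. Take two such products with the same index sum $a+b$, and let $w$ be the difference of their parameter indices. If $\|w\|\ge R$, then (5) and (15) give $H^2\|w\|^2/4\le Ah^2$. Hence $\|w\|\le\max\{R,2\sqrt A\}$. Each of the at most $(2/H)^N$ sums therefore accounts for at most $C$ products.

Next, let $E_\Delta$ be the set of parameter cells $P$ of side $h$ for which there are $(\lambda_1,y_1),(\lambda_2,y_2)\in\Gamma$ with

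$$\lambda_1,\lambda_2\in P,\qquad\Delta\le\|y_1-y_2\|<2\Delta.$$

We claim that

$$|E_\Delta|\le Ch^{1-N}/\Delta. \tag{16}$$

This is trivial if $\Delta<4Rh$ or $\Delta>\sqrt N$. Otherwise choose a dyadic $H\in(\Delta/(4R),\Delta/(2R)]$. Assign to each $P\in E_\Delta$ a triple of cells $P^*\supset P$, $Q_1\ni y_1$, $Q_2\ni y_2$ of side $H$. The index of $Q_1$ minus the index of $Q_2$ is a vector $v$ with $R\le\|v\|\le9R$. Since $P^*\times Q_1$ meets $\Gamma$, at most $CH^{-N}$ triples occur.

Suppose that the cells with indices $a$ and $a+\tau v$, where $\tau\ge1$ is an integer, have the same triple. Choose $(\lambda',y)\in\Gamma$ with $\lambda'$ in the first cell and $y\in Q_1$. Choose $(\lambda,y')\in\Gamma$ with $\lambda$ in the second cell and $y'\in Q_2$. By (5) and (15),

$$\tau hH\|v\|^2/4\le Ah^2,$$

so $\tau\le4A$. A $v$-line in $P^*$ thus contains at most $4A+1$ cells with this triple. By (7), the triple is assigned to at most $C(H/h)^{N-1}$ cells. This proves (16).

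If $e(\lambda)\ge\delta$, the cell of $\lambda$ belongs to $E_\Delta$ for some $\Delta=2^j\delta$, $j\ge0$. Multiplying (16) by $h^N$ and summing over $j$ gives (14). Integration over $\delta\le\sqrt N$ bounds the average.

2. Let $h$ be the largest dyadic number with $h^{-2N/\beta}\ge16K$. Put $\xi=1/(4\sqrt N)$ and $k=10h^{1-2/\beta}$, which is an integer. In each cell $Q$ of side $h$, take the concentric cube $Q^\circ$ of side $\xi h$. Divide it into $k^N$ small cubes of side $t=\xi h^{2/\beta}/10$. Choose one small cube uniformly, independently for different cells. Call it the *well* of $Q$, and denote its center by $z_Q$.

Fix a smooth function $0\le\psi\le1$ supported in $(-1/2,1/2)^N$, with $\psi(0)=1$. Set

$$\varphi(\lambda,y)=\frac12\|y-\lambda\|^2-\frac{h^2}{16}\sum_Q\psi\Big(\frac{y-z_Q}{t}\Big).$$

Condition (13) holds with $\kappa=\cos\alpha$. Since $h^2/t^\beta=(10/\xi)^\beta$, the family belongs to $F_\beta$ if $L_0$ is large enough.

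For $\lambda\in Q^\circ$ we have $\varphi(\lambda,z_Q)\le h^2/32-h^2/16<0$. The objective is nonnegative outside the wells. It is positive in the other wells, whose distance from $\lambda$ is at least $3h/4$. All minimizers for $\lambda$ therefore lie in the well of $Q$.

Reveal a well to the algorithm as soon as a trial point falls into it. Call a cell *unresolved* if at most $k^N/4$ of its small cubes have been tried and none of them is the well. The well is among the first $\lfloor k^N/4\rfloor$ small cubes tried with probability at most $1/4$. The expected number of cells with more than $k^N/4$ tried cubes is at most $4K/k^N\le h^{-N}/4$. Hence, in expectation, at least half of the cells are unresolved when the algorithm stops.

Given everything the algorithm has seen, the well of an unresolved cell is uniform among at least $3k^N/4$ small cubes. A ball of radius $\xi h/20$ meets at most $(k/10+2)k^{N-1}\le0.3k^N$ of them. So for each $\lambda\in Q^\circ$ we have $e(\lambda)\ge\xi h/20$ with conditional probability at least $0.6$.

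The expected measure of such parameters is therefore at least $0.3\,\xi^N$, and the same bound holds for some fixed choice of the wells. It remains to note that $h\ge\frac12(16K)^{-\beta/(2N)}$. ∎

*Remark 4.* An exceptional set in (14) is unavoidable. Take $\varphi=f(y)-\langle\lambda,y\rangle$, where $f$ is one arbitrarily narrow and shallow well. No fixed budget locates the minimizer for $\lambda=0$. Thus a guaranteed rate in the argument exists for the series, although none exists for a prescribed member of it.

## 5 Examples of series

In the examples, $f$ is an arbitrary function and the grids are uniform. Note that (2) holds whenever the left side of (13) is nonpositive for angles up to $\alpha$.

*Powers of the distance.* Let $d=N$ and

$$\varphi(\lambda,y)=f(y)+\|\lambda-y\|^\gamma,\qquad\gamma>1.$$

Put $\alpha=\min\{\gamma-1,1/(\gamma-1)\}$. For $\eta>0$, the Hessian $S$ of $(\|x\|^2+\eta)^{\gamma/2}$ is positive definite, and the ratio of its least and greatest eigenvalues is at least $\alpha$. If unit vectors $a,b$ form an angle of at most $\alpha$, then $\|b-a\|\le\alpha$, and

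$$a^TSb=a^TSa+a^TS(b-a)\ge0.$$

Integrating the mixed derivative $-S$ along the two increments and letting $\eta\to0$ gives (2). Theorem 2 therefore computes the exact discrete $c$-transform for every such cost in $O(n+q)$ expected operations. For $N\ge2$ and $\gamma\ne2$, these costs do not split over coordinates as the transforms in [9,10] require.

*Interactions of full rank.* Let $\varphi=f(y)+c(\lambda,y)$, where $c$ is a fixed $C^2$ function whose matrix $c_{\lambda y}$ has rank $d$ on the whole product of the closed cubes. By compactness, this product splits into finitely many products of subcubes, each with an invertible matrix $T$ such that

$$\|c_{\lambda y}T+(I_d\ \ 0)\|\le1/4.$$

In the coordinates $T^{-1}y$, integration gives (13) with $\alpha=\pi/3$ and $\kappa=1/4$. A translation and a homothety place the points in the unit cube, and the bound for $g$ grows only by a constant factor. Applying Theorem 2 to each product gives the expected cost $O(n+q^{N/d})$. The algorithm and the constant now depend on $c$, but not on $f$.

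*Dimension reduction.* Consider the minimization of

$$\sum_{j=1}^k\big[f_j(y_j)+c(y_{j-1},y_j)\big],$$

where each block $y_j\in R^N$ ranges over a grid of $n$ points and $c$ is either of the interactions above. Eliminating the last block is a series (1). Its solution is absorbed into the arbitrary function of the preceding block. The exact grid minimum is thus found at expected cost $O(kn)$, instead of $O(kn^2)$.

*Remark 5.* The usual condition of increasing differences for the coordinatewise order [15] cannot replace (2). On $\{1,\dots,m\}^N\times\{1,\dots,m\}^N$, take

$$\varphi(\lambda,y)=\Big(\sum_j\lambda_j-\sum_jy_j\Big)^2.$$

For nonzero nonnegative increments, the left side of (13) is at most $-2$. It stays negative when any one entry is lowered by $1$. An algorithm that is always correct must therefore try every zero entry. By the Cauchy–Schwarz inequality, there are at least $n^{2-1/N}/N$ of them, where $n=m^N$.

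*Remark 6.* The bound $O(n+q)$ does not extend to arbitrary point sets. For $d=N=2$, place $G=\Lambda$ on one coordinate axis and $Y$ on the other. Condition (2) is then void, and $nq$ trials are necessary.

## 6 Conclusions

Under the crossing condition, a series of multiextremal problems on uniform grids can be solved exactly at expected cost $O(n+q^{N/d})$, in logarithmically many parallel batches. When the parameter grid is no finer than the search grid, this is the cost of one problem, up to a factor depending on $N$ and $\alpha$. For Lipschitz objectives, all optimal values then converge at the single-problem rate. For $d=N$ and condition (13), the minimizers converge at the rate $K^{-\beta/(2N)}$ outside any fixed share of the problems, and in general this rate cannot be improved.

The results are theoretical, and no experiments were carried out. The constant in Theorem 2 is very large, so the algorithm of Theorem 1 is the more natural one to implement. Whether a deterministic algorithm can attain linear cost for $N\ge2$ remains open.
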